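# A Corrected Asymptotic Expansion for High-Frequency Option Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chong and Todorov (2025a) expand the change, over a time step $\Delta$, in the conditional characteristic function of a normalized Itô semimartingale increment of length $T$. We show that their main theorem is false as stated. We then give a short proof of a corrected version, under global (unlocalized) and conditional forms of their bounds. The correction adds a jump term and lets the jump intensity move. If the intensity is constant in time, the remainder is the original one. Otherwise it contains an extra $O(T^{3(3-r)/4})$, where $r\in[1,2)$ bounds the jump activity. For $r=1$, no formula in the spot coefficients can avoid this extra term.

## 1. Introduction

Options with a common expiration date span the conditional characteristic function of the log-return up to that date (Carr and Madan, 2001). Intraday quotes therefore reveal how this function moves between observation times. Chong and Todorov (2025a), referred to as CT, expand these movements when the time step $\Delta$ and the time to maturity $T$ both shrink, with $\Delta=o(T)$. Their main result, Theorem 3.1, has remainder $O(T^{N/2})+o(\sqrt\Delta\,T+\Delta/\sqrt T)$, where $N\ge3$ counts the layers of semimartingale coefficients of the log-price.

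The aim of this note is a simpler proof. However, **the theorem cannot be proved as stated, because it is false**. It fails when price and volatility jump by one at the times of a Poisson process. For a different reason, it also fails for a time-changed Poisson process when $N\ge4$. We prove a corrected theorem under Assumption A below, a global form of CT's hypotheses. It keeps their remainder for constant intensities and has one more remainder term for time-varying ones.

Several strands of earlier work are relevant. Expansions at a fixed time are given by Todorov (2021), Chong and Todorov (2025b) and, to any order for compound Poisson jumps, Bandi, Renò and Svaluto-Ferro (2025). From CT we take two ideas: replacing the return by finitely many iterated integrals, and computing covariances against a stochastic exponential. Our main tool, Lemma 5.1, is a Lindeberg replacement in the operator form of Trotter (1959). It is related to the Poisson perturbation formulas of Molchanov and Zuyev (2000) and Last (2014). No result of these papers is used without proof.

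The simplification has two sources. First, CT linearize each term of their expansion and match the pieces through twelve auxiliary processes, whereas we subtract the explicit part whole. One identity then handles jump sizes and jump intensities, and rescaling time reduces the change of maturity to a change of coefficients. Second, the inequality of Landau (1913) turns a fixed-time limit into a statement about increments of the remaining coefficients.

Section 2 describes the model, Section 3 states the corrected theorem, and Section 4 states the counterexamples. The proofs are in Sections 5 and 6, which can be read independently.

## 2. Model and Assumptions

### 2.1. Deep Itô Semimartingales

Let $\mathbb W=(W^{(1)},\dots,W^{(d)})$ be a Brownian motion, with $W=W^{(1)}$ and $\overline W=W^{(2)}$. Let $\mathfrak p$ be a Poisson measure on $[0,\infty)\times Z\times\mathbb R$, where $Z=\mathbb R^{d'}$, with intensity $\mathfrak q=ds\,F(dz)\,dv$. Both are taken relative to a filtration $(\mathcal F_s)$, and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$.

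The jump measure $\mu(ds,dz)$ retains the points of $\mathfrak p$ with $0\le v\le\lambda(s-,z)$, where
$$d\lambda(s,z)=\alpha^\lambda(s,z)\,ds+\sum_j\sigma^{\lambda,(j)}(s,z)\,dW^{(j)}_s+\int\gamma^\lambda(s,z,z',v')\,(\mathfrak p-\mathfrak q)(ds,dz',dv').$$
Put $\nu_s=\lambda(s,\cdot)F$ and $\widehat\mu=\mu-\nu_s(dz)\,ds$.

We index the noises by *letters* $e\in\{0,\dots,d\}\sqcup Z$. The integrator $y(ds,de)$ is $ds$ on the letter $0$, $dW^{(j)}$ on the letter $j$, and $\widehat\mu$ on $Z$. A special deep Itô semimartingale with $N$ hidden layers satisfies, for $k=1,\dots,N$,
$$dx_s=\int\theta_1(s,e)\,y(ds,de),\qquad d\theta_k(s,e_1,\dots,e_k)=\int\theta_{k+1}(s,e_1,\dots,e_k,e)\,y(ds,de).\tag{2.1}$$
Integrands are taken in their predictable versions, and $\theta_1=(\alpha,\sigma,0,\dots,0,\gamma)$. In CT's notation,
$$\sigma^\sigma=\theta_2(1,1),\quad\gamma^\sigma(z)=\theta_2(1,z),\quad\sigma^\gamma(z)=\theta_2(z,1),\quad\gamma^\gamma(z,z')=\theta_2(z,z').$$

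### 2.2. Assumptions for Main Theorem

Fix $t>0$ and a deterministic function $J\ge0$ on $Z$. Let $m$ be counting measure on $\{0,\dots,d\}$ and $JF$ on $Z$. Write $\|\cdot\|_r$ for the norm of $L^r(m^{\otimes k})$.

**Assumption A.** We have (2.1) with $N\ge3$, and:

1. $0\le\lambda\le J$, and $\sup_{s\le t+1}\mathbb E\|\theta_k(s)\|_2^2<\infty$ for $k\le N+1$.
2. Either $\lambda$ is constant in time, or the following holds for some $r\in[1,2)$ and some deterministic $J'\in L^1(F\otimes dv)$. We have $\sup_{s\le t}\mathbb E\|\theta_k(s)\|_r^r<\infty$ for $k=1,2$ and, for $s\le s'\le t+1$,
$$|\alpha^\lambda|+|\sigma^\lambda|\le J(z),\qquad \mathbb E_s|\sigma^\lambda(s',z)-\sigma^\lambda(s,z)|^2\le(s'-s)J(z)^2,$$
$$|\gamma^\lambda|^2\le J(z)^2J'(z',v'),\qquad \mathbb E_s|\gamma^\lambda(s',\cdot)-\gamma^\lambda(s,\cdot)|^2\le(s'-s)J(z)^2J'(z',v').$$

Assumption 1 of CT imposes its bounds only along a localizing sequence, and its continuity conditions use truncated unconditional moments. Their proof begins by removing the localization and the truncation. We assume the resulting bounds outright, in conditional form, and do not claim that this reduction is valid. Their bound on the last layer, if global, gives our moment conditions by downward induction and the Burkholder–Davis–Gundy inequality, provided the initial values $\theta_k(0)$ have the same integrability.

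Part 3 of their assumption asks for an approximation of $\lambda(s,z)$ that ignores the noise on $[s_1,s_2]$ and has $L^2$-error at most $((s_2-s_1)^{1/2}+(s-s_2)_+^2)J(z)$. We do not need it. Our counterexamples satisfy both sets of assumptions.

## 3. The Main Expansion Theorem

Let $a<b=a+\Delta\le t$ be consecutive observation times, called $t^n_i$ and $t^n_{i-1}$ by CT. Limits are taken along any sequence with $T\to0$, $\Delta/T\to0$ and $t-a=O(T)$. For random quantities, $O$ and $o$ are in probability and uniform for $u$ in compact subsets of $(0,\infty)$. Put
$$T_s=t+T-s,\qquad w_s=\frac u{\sqrt{T_s}},\qquad\mathcal L_s=\mathbb E_s\big[e^{iw_s(x_{t+T}-x_s)}\big],\qquad R(x)=e^{ix}-1-ix.$$

CT approximate $\mathcal L_s$ by
$$\Lambda_s(s')=\exp\Big\{T_s\Big(iw\alpha-\tfrac12w^2\sigma^2+\int R(w\gamma)\,d\nu\Big)+T_s^2\Big(-\tfrac i2w^3\sigma^2\sigma^\sigma+\psi+\overline\psi+\widetilde\psi\Big)\Big\}.\tag{3.1}$$
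Here $w$ and the coefficients of $x$ are taken at time $s$, while $\nu$, $\lambda$ and the coefficients of $\lambda$ are taken at time $s'$. With $\mathsf e=e^{iw\gamma}-1$,
$$\psi=-\tfrac12w^2\sigma\int\mathsf e\,(\sigma^\gamma+\gamma^\sigma)\,d\nu,\qquad\overline\psi=\tfrac i2w\iint\mathsf e(z)\mathsf e(z')\gamma^\gamma(z,z')\,\nu(dz)\nu(dz'),$$
$$\widetilde\psi=\tfrac12\int R(w\gamma)\chi\,dF,\qquad\chi(z)=iw\sigma\sigma^{\lambda,(1)}(z)+\int_Z\int_0^{\lambda(z')}\mathsf e(z')\gamma^\lambda(z,z',v')\,dv'F(dz').$$

Their Theorem 3.1 asserts that
$$\mathcal L_b-\mathcal L_a=\Lambda_b(a)-\Lambda_a(a)+T_b\sum_k\big(v^{(k)}_b-v^{(k)}_a\big)C^{(k)}_t(u)+O(T^{N/2})+o\Big(\sqrt\Delta\,T+\frac\Delta{\sqrt T}\Big).\tag{3.2}$$
The sum is finite, $v^{(k)}$ and $C^{(k)}(u)$ are Itô semimartingales whose increments over $[a,b]$ are $O(\sqrt\Delta)$, and $C^{(k)}_t(u)$ is locally bounded in $u$.

To describe the missing term, write
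$$\Psi_s(f)=if(0)-\tfrac12\sum_{j=1}^df(j)^2+\int_ZR(f)\,d\nu_s$$
for the Lévy exponent of a kernel $f$. With coefficients taken at time $s$, set
$$\Gamma(\rho)=\int_0^1\exp\Big\{\tau T_s\Psi_s\big(w_s[\theta_1+\rho\theta_2(z,\cdot)]\big)+(1-\tau)T_s\Psi_s\big(w_s[\theta_1+\rho\theta_2(\cdot,z)]\big)\Big\}d\tau$$
and $A_s(z)=\Gamma(1)-\Gamma(0)-\Gamma'(0)$. Define $G_s(z)$ in the same way, with $T_s\Psi_s(w_sf)$ replaced by $-\frac12u^2\sum_{j=1}^df(j)^2$. Thus $G_s$ does not depend on $T$.

**Theorem 3.1.** *Suppose that Assumption A holds. Let $\mathcal R_T=0$ if $\lambda$ is constant in time, and $\mathcal R_T=T^{3(3-r)/4}$ otherwise. There are $v^{(k)}$ and $C^{(k)}(u)$ with the properties listed after (3.2), and a function $g_s\in L^2(JF)$ determined by $u$ and $(\theta_1,\theta_2,\theta_3)(s)$, such that*
$$\begin{aligned}\mathcal L_b-\mathcal L_a={}&\Lambda_b(b)-\Lambda_a(a)+\mathcal J+T_b\sum_k\big(v^{(k)}_b-v^{(k)}_a\big)C^{(k)}_t(u)\\&+O(T^{N/2}+\mathcal R_T)+o\Big(\sqrt\Delta\,T+\frac\Delta{\sqrt T}\Big),\end{aligned}\tag{3.3}$$
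*where*
$$\mathcal J=T_a\int\Big[\big(e^{iw_b\gamma(b,\cdot)}-e^{iw_a\gamma(a,\cdot)}\big)\big(A_a+\sqrt{T_a}\,g_a\big)+e^{iw_b\gamma(b,\cdot)}(G_b-G_a)\Big]d\nu_a.$$
*Moreover, $\mathcal J=O(\sqrt{\Delta T}+\Delta/\sqrt T)$.*

The term $\mathcal J$ comes from large jumps. Such a jump has probability of order $T$ but changes the coefficients by an amount of order one, and (3.1) records only the linear part of that change. The nonlinear part carries the rapidly turning phase $e^{iw\gamma}$, so its increments are not negligible. If the phase averages out, the original formula returns.

**Corollary 3.2.** *In addition to Assumption A, suppose that $\lambda$ and $\gamma$ are deterministic and constant in time, and that $F(\gamma\in B)=0$ for every Lebesgue null set $B$. Then (3.2) holds. In particular, it holds under Assumption A when $F=0$.*

**Remark 3.3.** We do not reexamine CT's later results. Their test uses summable price jumps and $\Delta\asymp T^2$. If $r=1$ and $\Delta\asymp T^2$, both $\mathcal J$ and $\mathcal R_T$ are $O(\sqrt{\Delta T})$, an error that their Corollary 4.2 already allows.

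## 4. Counterexamples

**Proposition 4.1.** *Let $F$ be a unit point mass, $\Pi_s=\mu([0,s]\times Z)$, $t=b=1$ and $u=\sqrt2$, and use the filtration generated by $\mathbb W$ and $\mathfrak p$. The following models satisfy both Assumption 1 of CT and Assumption A, with $r=1$ and every $N\ge3$.*

1. *Let $\lambda\equiv1$, $\sigma=1+\Pi$ and $x=\int\sigma\,dW+\Pi$. Then (3.2) fails for $\Delta=T^{7/4}$ and every $N\ge3$.*
2. *Let $x=W+\Pi-\int\lambda\,ds$ and $\lambda=2+\sin\overline W$. Then (3.2) fails for $\Delta=T^2$ and $N\ge4$.*
3. *For $x$ as in part 2, there are two intensities that agree on $[0,t]$, together with their coefficients, but whose values of $\mathcal L_b-\mathcal L_a$ at $\Delta=T^2$ differ by a quantity that is not $o(T^{3/2})$.*

By part 3, no formula in the spot coefficients can achieve CT's remainder under their assumption when $N\ge4$, and $\mathcal R_T$ is sharp for $r=1$. We do not know whether it is sharp for $r>1$, and we do not address whether smoother intensities remove it.

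The two omissions occur in the proof of CT's Proposition 7.1. In their term $C$, a double integral is replaced by its Brownian part, which loses the event of a large jump. Their decomposition $A-B+C$ also drops the difference between the $\mathcal F_b$- and $\mathcal F_a$-conditional expectations of the same exponential. This difference need not vanish when the intensity is random.

## 5. Proofs for Section 3

We may take $J=1$. On $\{J>0\}$, replacing $(F,\lambda,v)$ by $(JF,\lambda/J,v/J)$ changes neither $\mu$ nor $\Lambda$. Marks with $J=0$ never occur in $\mu$, and we set the kernels to zero there.

### 5.1. The Frozen Model

In Sections 5.1 and 5.2, time starts at $0$, $T\le1$ and $u=1$. The coefficients form a deterministic element $\theta$ of $\mathbb H=\bigoplus_{k\le N}L^2(m^{\otimes k})$, with $\theta_1=(\alpha,\sigma,0,\dots,0,\gamma)$. Intensities are predictable with values in $[0,1]$. Constants $C$ are uniform over such intensities and over bounded sets of kernels. Put
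$$\xi_k=\frac1{\sqrt T}\int_{0<s_k<\dots<s_1\le T}\theta_k(e_1,\dots,e_k)\,y(ds_k,de_k)\cdots y(ds_1,de_1),\qquad Y=\sum_{k=2}^N\xi_k,\qquad\xi=\xi_1+Y.$$

Let $q_k=q_k(s,z)$ be the change in $\xi_k$ when an atom at $(s,z)$ is added to $\widehat\mu$. It is the sum of the $k$ integrals in which one variable is fixed at $(s,z)$. Write $p=q_1=\gamma(z)/\sqrt T$ and $q=\sum_{k\ge2}q_k$. In particular,
$$\sqrt T\,q_2=\iint_0^s\theta_2(z,\cdot)\,dy+\iint_s^T\theta_2(\cdot,z)\,dy.$$
Let $|\theta|_z^2$ be the sum, over all $k$ and all positions, of the squared $L^2$-norm of $\theta_k$ with that position fixed at $z$. Then $\int|\theta|_z^2\,dF\le N\|\theta\|^2$.

Itô's isometry gives
$$\mathbb E\Big|\iint_0^Tf\,dy\Big|^2\le C\int_0^T\mathbb E\|f(s)\|_2^2\,ds.\tag{5.1}$$
By iteration,
$$\mathbb E\xi_k^2+\mathbb E[\xi_k^2W_T^2/T]\le CT^{k-1}\|\theta\|^2,\qquad\mathbb Eq_k^2\le CT^{k-2}|\theta|_z^2.\tag{5.2}$$
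For the term with $W_T$, use induction and the product rule: if $I=\iint f\,dy$, then $WI=\int I\,dW+\iint Wf\,dy+\int f(s,1)\,ds$.

We need two limits as $T\to0$. The first is
$$T\int\big(|R(p)|+|e^{ip}-1|^2\big)dF\le C\int\big(\gamma^2\wedge\sqrt T|\gamma|\big)dF\to0.\tag{5.3}$$
For the second, let $\xi_k^\circ$ and $q_k^\circ(\tau,z)$ be the analogues of $\xi_k$ and $q_k$ on $[0,1]$, driven by $T^{-1/2}\mathbb W_{\tau T}$ and integrated over Brownian letters only. Their joint law does not depend on $T$. In probability, uniformly in the intensity,
$$T^{(1-k)/2}\xi_k-\xi_k^\circ\to0,\qquad T^{(2-k)/2}q_k(\tau T,z)-q_k^\circ(\tau,z)\to0.\tag{5.4}$$
Indeed, by (5.2) it suffices to treat step kernels supported on sets of finite measure. Outside an event of probability $O(T)$ there is then no relevant jump, and each drift or compensator integral costs an extra factor $\sqrt T$.

We use (5.4) only for variables that are bounded in $L^2(\mathbb P)$ for fixed $(\tau,z)$. Their expectations therefore converge, and we then apply dominated convergence in $(\tau,z)$. The resulting limits, like (5.3), are *uniform on compact subsets of $\mathbb H$*. To see this, let $\theta^n\to\theta$ and pass to a subsequence with $\sum_n\|\theta^n-\theta\|^2<\infty$. Then $|\theta^n-\theta|_z\to0$ almost everywhere and $\sup_n|\theta^n|_z\in L^2(F)$, so the same argument applies.

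**Lemma 5.1.** *Let $\lambda^0(z)$ be deterministic and $\lambda^1(s,z)$ predictable, both with values in $[0,1]$. Write $\mathbb E^s$ for expectation when $\mu$ and its compensator are built from $\lambda^1$ on $[0,s]$ and from $\lambda^0$ on $(s,T]$. Then*
$$(\mathbb E^T-\mathbb E^0)[e^{i\xi}]=\int_0^T\!\!\int\mathbb E^s\big[(\lambda^1-\lambda^0)\,e^{i\xi}R(p+q)\big]dF\,ds,\tag{5.5}$$
$$(\mathbb E^T-\mathbb E^0)[e^{i\xi_1}R(Y)]=\int_0^T\!\!\int\mathbb E^s\big[(\lambda^1-\lambda^0)\,e^{i\xi_1}D\big]dF\,ds,\tag{5.6}$$
*where $D=R(p)R(Y)+iq(e^{ip}-1)(e^{iY}-1)+e^{i(p+Y)}R(q)$. Moreover, $\mathbb E^s|D|\le C|\theta|_z^2$.*

*Proof.* Both sides of (5.5) are continuous in $\theta$. This follows from (5.2), the bound $|R(x)-R(x')|\le|x-x'|(|x|+|x'|)$ and dominated convergence. So let the kernels be step functions built on finitely many disjoint sets $Z_l$ of finite measure.

The noise now consists of finitely many processes $y^l$: time, the Brownian motions and the processes $\widehat\mu([0,\cdot]\times Z_l)$. The vector $X$ of their iterated integrals of orders $0,\dots,N$ solves $dX=\sum_lL_lX_-\,dy^l$ with constant matrices $L_l$, and $\xi=c\cdot X_T$ for a constant vector $c$.

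If the intensity is $\lambda^0$ after time $s$, then $X_T=M_sX_s$, where the matrix $M_s$ is independent of $\mathcal F_s$ and has all moments. Hence $U(s,\mathsf x)=\mathbb Ee^{ic\cdot M_s\mathsf x}$ is $C^{1,2}$ and solves the backward Kolmogorov equation for $\lambda^0$.

Apply Itô's formula to $U(s,X_s)$ under the intensity $\lambda^1$. Only the difference of the two generators remains in the drift. At $\mathsf x=X_s$ it is
$$\sum_l\Big(\int_{Z_l}(\lambda^1-\lambda^0)\,dF\Big)\big\{U(s,\mathsf x+L_l\mathsf x)-U(s,\mathsf x)-\nabla U(s,\mathsf x)\cdot L_l\mathsf x\big\}.$$
The expression in braces equals $\mathbb E[e^{ic\cdot M_s\mathsf x}R(c\cdot M_sL_l\mathsf x)]$, and $c\cdot M_sL_lX_s=p+q$ for $z\in Z_l$. Since $U$ is bounded and the drift is integrable, taking expectations gives (5.5).

Next apply (5.5) to $\xi_1+\rho Y$. From the value at $\rho=1$, subtract the value and the derivative at $\rho=0$. Differentiation is allowed because the difference quotients of $e^{i\rho Y}R(p+\rho q)$ at $0$ are dominated by $|q|(|p|+|q|)+|Y|p^2$. The identity $R(p+q)=R(p)+iq(e^{ip}-1)+e^{ip}R(q)$ now gives (5.6). The bound on $D$ follows from (5.2). ∎

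### 5.2. Increments in the Frozen Model

Let $\lambda=\lambda(z)$ be deterministic. Write $\langle\cdot,\cdot\rangle$ for the bilinear pairing with respect to $m^{\otimes k}$, and $\mathbf 1_j$ for the indicator of the letter $j$. Put
$$\omega=i\sqrt T\alpha+T\int R(p)\lambda\,dF,\qquad h_Z=\sqrt T(e^{ip}-1)\lambda,\qquad h=i\sigma\mathbf 1_1+h_Z.$$
Then $\Theta:=\mathbb Ee^{i\xi_1}=e^{\omega-\sigma^2/2}$.

The bounded martingale $\mathcal E_s=\mathbb E_s[e^{i\xi_1}]/\Theta$ satisfies $d\mathcal E=\mathcal E_-\big(iT^{-1/2}\sigma\,dW+\int(e^{ip}-1)\,d\widehat\mu\big)$. By the product rule,
$$\mathbb E\Big[\mathcal E_s\iint_0^sf\,dy\Big]=\frac1{\sqrt T}\int_0^s\big\langle\mathbb E[\mathcal E_{s'}f(s')],\,h+\sqrt T\mathbf 1_0\big\rangle ds'.$$
Applying this $k$ times gives
$$\mathbb E[e^{i\xi_1}\xi_k]=\Theta\,\frac{T^{(k-1)/2}}{k!}\big\langle\theta_k,(h+\sqrt T\mathbf 1_0)^{\otimes k}\big\rangle.\tag{5.7}$$

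Put $\beta=\frac i2\sqrt T\langle\theta_2,h^{\otimes2}\rangle$. Multiplying out $h^{\otimes2}$ shows that $\Theta e^\beta$ is exactly (3.1) without $\widetilde\psi$. By (5.7), the error of this approximation is
$$H_T(\theta,\lambda):=\mathbb Ee^{i\xi}-\Theta e^\beta=Q+T\,\Phi(\theta,\omega,h_Z,\sqrt T),\qquad Q=\mathbb E[e^{i\xi_1}R(Y)],$$
where
$$\Phi(\theta,\omega,h_Z,\varepsilon)=\frac{e^{\omega-\sigma^2/2}}{\varepsilon^2}\Big(1+i\sum_{k=2}^N\frac{\varepsilon^{k-1}}{k!}\big\langle\theta_k,(h+\varepsilon\mathbf 1_0)^{\otimes k}\big\rangle-e^{\frac i2\varepsilon\langle\theta_2,h^{\otimes2}\rangle}\Big).$$
Inside the parentheses, the terms of order $0$ and $1$ in $\varepsilon$ cancel. So $\Phi$ is smooth up to $\varepsilon=0$, with derivatives bounded on bounded sets. At $\varepsilon=0$ it involves only the first three layers.

By the Lévy–Khintchine formula, the functions $A$ and $G$ of Section 3 are
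$$A(z)=\int_0^1\mathbb E\big[e^{i\xi_1}R(q_2(\tau T,z))\big]d\tau,\qquad G(z)=\int_0^1\mathbb E\big[e^{i\xi_1^\circ}R(q_2^\circ(\tau,z))\big]d\tau.$$
Both are bounded by $C|\theta|_z$, and $A-G\to0$ in $L^2(F)$ by (5.4). The derivative of $G$ in a direction $\eta$ is bounded by $C(\|\eta\||\theta|_z^2+|\theta|_z|\eta|_z)$. Hence $\theta\mapsto G\in L^1(F)$ is Lipschitz on bounded sets.

**Proposition 5.2.** *There are a smooth function $P$ of the entries of $\theta_1,\theta_2,\theta_3$ with no letter in $Z$, and a map $(\theta_1,\theta_2,\theta_3)\mapsto g\in L^2(F)$, bounded on bounded sets, with the following property.*

*Let $\theta'=\theta+\delta\eta$, where $\theta$ and $(\eta_1,\eta_2)$ range over compact sets and $\eta$ is bounded. Let $\lambda(z),\lambda'(z)\in[0,1]$ be deterministic, and put $\kappa^2=\int|\theta'|_z^2(\lambda'-\lambda)^2\,dF$. Then, uniformly as $T,\delta\to0$,*
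$$\begin{aligned}H_T(\theta',\lambda')-H_T(\theta,\lambda)={}&T\int\big[(e^{ip'}-e^{ip})(A+\sqrt Tg)+e^{ip'}(G'-G)\big]\lambda\,dF\\&+T[P(\theta')-P(\theta)]+o(T\delta)+O(\sqrt T\delta^2+T\kappa),\end{aligned}$$
*where $p'$ and $G'$ are computed from $\theta'$.*

*Proof. Step 1: the size of $Q$.* Without jumps, $Y/\sqrt T$ is bounded in $L^3$. So at zero intensity, $Q/T$ tends to $P_1(\theta)=-\frac12\mathbb E[e^{i\xi_1^\circ}(\xi_2^\circ)^2]$, which is smooth.

Now use (5.6) with $\lambda^0=0$ and $\lambda^1=\lambda$. By (5.2), (5.3) and the Cauchy–Schwarz inequality, the first two terms of $D$ contribute $o(T)$. In the third, $|R(q)|\le2|q|\wedge q^2$, so (5.4) applies. Thus, uniformly on compact sets,
$$Q/T=P_1(\theta)+\int e^{ip}G\lambda\,dF+o(1).\tag{5.8}$$

*Step 2: changing $\gamma$ to $\gamma'$.* Take two copies of $Z$, with price jumps $\gamma$ on the first and $\gamma'$ on the second. Let the deeper kernels ignore which copy a mark belongs to. Changing $\gamma$ to $\gamma'$ amounts to moving the intensity $\lambda$ from the first copy to the second. By (5.6), $Q$ changes by
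$$\int_0^T\!\!\int\mathbb E^s\Big[e^{i\xi_1}\big\{(R(p')-R(p))R(Y)+(e^{ip'}-e^{ip})V\big\}\Big]\lambda\,dF\,ds,$$
where $V=R(q)+(e^{iY}-1)(e^{iq}-1)$.

Since $|R(p')-R(p)|\le|p'-p|(|e^{ip}-1|+|p'-p|)$, (5.3) gives
$$T\int|R(p')-R(p)|\,dF=o(\delta),\qquad\|e^{ip'}-e^{ip}\|_2\le C\delta/\sqrt T.\tag{5.9}$$
So the first term in braces contributes $o(T\delta)$.

After the two copies are identified, the model under $\mathbb E^s$ is the original one, except that $\xi_1$ is increased by $\iint_0^s(p'-p)\,d\widehat\mu$. This has $L^2$-norm $O(\delta)$. As $|V|\le4|q|$, dropping it costs $O(\sqrt T\delta^2)$.

Finally, $|V-R(q_2)|\le2|q-q_2|+|Y|(2\wedge|q|)$. By (5.4), in $L^2(F)$,
$$\frac1{\sqrt T}\Big(\int_0^1\mathbb E[e^{i\xi_1}V]\,d\tau-A\Big)\to g_1:=i\int_0^1\mathbb E\big[e^{i\xi_1^\circ}(e^{iq_2^\circ}-1)(\xi_2^\circ+q_3^\circ)\big]d\tau.$$
Hence $Q$ changes by $T\int(e^{ip'}-e^{ip})(A+\sqrt Tg_1)\lambda\,dF+o(T\delta)+O(\sqrt T\delta^2)$.

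*Step 3: changing the other coefficients.* Keep $\gamma'$ fixed and move the remaining entries of the first two layers by $\rho\eta$, for $0\le\rho\le1$. Let $\phi(\rho)$ be the $o(1)$ term of (5.8) along this path. Then $\sup|\phi|\to0$.

Along the path, $\xi_1$ and $Y$ have derivatives $\zeta_1$ and $\zeta_2$, where $|\zeta_1|\le C(1+|W_T|/\sqrt T)$ and $\mathbb E\zeta_2^2\le CT$. By (5.2),
$$|\partial_\rho^2Q|\le C\,\mathbb E[\zeta_1^2Y^2+\zeta_2^2]\le CT.$$
The same computation gives $|\partial_\rho^2G|\le C(|\theta|_z^2+|\eta|_z^2)$. Therefore $|\phi''|\le C$. Taylor's formula yields Landau's inequality
$$\sup|\phi'|\le\frac2\varepsilon\sup|\phi|+\frac\varepsilon2\sup|\phi''|,\qquad0<\varepsilon\le\tfrac12.$$
It follows that $\sup|\phi'|\to0$, so $\phi(\delta)-\phi(0)=o(\delta)$. Thus $Q$ changes by
$$T[P_1(\theta')-P_1(\theta)]+T\int e^{ip'}(G'-G)\lambda\,dF+o(T\delta).$$
Moving the layers $k\ge3$ changes $Y$ by $O(T\delta)$ in $L^2$, and hence $Q$ by $O(T^{3/2}\delta)$.

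*Step 4: the explicit part.* By (5.3), $\omega\to0$ and $h_Z\to0$. By (5.9), passing from $\theta$ to $\theta'$ changes them by $o(\delta)$ and $O(\delta)$, respectively. Let $P_2(\theta)=\Phi(\theta,0,0,0)$, and let $g_2\in L^2(F)$ represent the derivative of $\Phi$ in $h_Z$ at $(\theta,0,0,0)$. By Taylor's formula, $\Phi$ changes by
$$P_2(\theta')-P_2(\theta)+\sqrt T\int(e^{ip'}-e^{ip})g_2\lambda\,dF+o(\delta).$$

*Step 5: changing $\lambda$ to $\lambda'$.* By (5.6), $Q$ changes by $O(T\kappa)$. Both $\omega$ and $h_Z$ change by $O(\kappa)$, and hence so does $\Phi$.

Adding Steps 2–5 proves the claim with $P=P_1+P_2$ and $g=g_1+g_2$. ∎

### 5.3. Reduction to the Frozen Model

**Lemma 5.3.** *Under Assumption A, for $s_0\in\{a,b\}$,*
$$\mathcal L_{s_0}=\Lambda_{s_0}(s_0)+H_{T_{s_0}}\big(u\theta(s_0),\lambda(s_0,\cdot)\big)+O(T^{N/2}+\mathcal R_T).$$

*Proof.* Iterating (2.1) writes $x_{t+T}-x_{s_0}$ as the sum of the iterated integrals of $\theta_k(s_0)$, $k\le N$, plus an $(N+1)$-fold integral. By (5.1), the last term has $L^2$-norm $O(T^{(N+1)/2})$. Dropping it changes $\mathcal L_{s_0}$ by $O(T^{N/2})$. This proves the lemma for constant $\lambda$.

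Otherwise, condition on $\mathcal F_{s_0}$, move $s_0$ to $0$, and rename $T_{s_0}$ and $u\theta(s_0)$ as $T$ and $\theta$. Constants may now also depend on $\|\theta_1\|_r$ and $\|\theta_2\|_r$, which are bounded in probability. Put $\ell=\lambda(s,z)-\lambda(0,z)$, so that $|\ell|\le1$ and $\mathbb E\ell^2\le CT$. By (5.5), the movement of the intensity contributes
$$\int_0^T\!\!\int\mathbb E^s\big[\ell\,e^{i\xi}R(p+q)\big]dF\,ds.\tag{5.10}$$
We simplify this in two steps. Both use the Burkholder–Davis–Gundy bound $\mathbb E|\int f\,d(\mathfrak p-\mathfrak q)|^r\le C\,\mathbb E\int|f|^r\,d\mathfrak q$, valid for predictable $f$ and $1\le r\le2$.

First, replace $R(p+q)$ by $R(p)$. By (5.2),
$$\mathbb E^s\big[|\ell|\,|R(p+q)-R(p+q_2)|\big]\le\mathbb E^s\big[|\ell|\,|q-q_2|(|p|+|q|+|q_2|)\big]\le C\sqrt T|\theta|_z^2.$$
Also, $|R(p+q_2)-R(p)|\le2(|q_2||p|^{r-1}+|q_2|^r)$. Split $q_2=q^c+q^d$ into its continuous and jump parts, and put $n(z)=|\gamma(z)|+\|\theta_2(z,\cdot)\|_r+\|\theta_2(\cdot,z)\|_r$. Then $n\in L^r(F)$ and
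$$\mathbb E^s|q^c|^4\le Cn^4,\qquad\mathbb E^s|q^d|^r\le CT^{1-r/2}n^r,\qquad|\ell||q^d||p|^{r-1}\le|q^d|^r+\ell^2|p|^r,$$
the last by Young's inequality. Applying Cauchy–Schwarz to the terms with $q^c$, we obtain
$$\mathbb E^s\big[|\ell|\,|R(p+q_2)-R(p)|\big]\le CT^{1-r/2}n^r.$$
The first replacement therefore costs $O(T^{2-r/2})$.

Second, replace $\mathbb E^s[\ell e^{i\xi}]$ by $\mathbb E^0[\ell^0e^{i\xi_1}]$, where $\ell^0$ is the martingale part of $\ell$ with coefficients frozen at time $0$. Assumption A gives $\mathbb E|\ell-\ell^0|^2\le CT^2$. The difference between the two versions of $\xi_1$ has $r$-th moment at most
$$C\int_0^T\!\!\int|p|^r\,\mathbb E|\ell|\,dF\,ds\le CT^{(3-r)/2}.$$
Since $|e^{ix}-1|^2\le4|x|^r$ and $\mathbb E^sY^2\le CT$, the two expectations differ by at most $CT^{1/2+(3-r)/4}$. As $T\int|R(p)|\,dF\le CT^{1-r/2}$, the second replacement costs $O(T^{3(3-r)/4})$.

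The product rule with $\mathcal E$ gives $\mathbb E^0[\ell^0e^{i\xi_1}]=\Theta s\chi(z)$. Since $T^{2-r/2}\le\mathcal R_T$, (5.10) equals $\Theta T^2\widetilde\psi+O(\mathcal R_T)$. Finally, $\beta=O(\sqrt T)$ and $T^2\widetilde\psi=O(T^{(3-r)/2})$, so
$$\Lambda_{s_0}(s_0)=\Theta e^{\beta+T^2\widetilde\psi}=\Theta e^\beta+\Theta T^2\widetilde\psi+O(T^{2-r/2}).\qquad∎$$

*Proof of Theorem 3.1.* Let $c=T_b/T_a=1-\Delta/T_a$. Rescaling time gives
$$H_{T_b}\big(u\theta(b),\lambda(b,\cdot)\big)=H_{T_a}\big(\theta',c\lambda(b,\cdot)\big).$$
Here $\theta'$ arises from $u\theta(b)$ by multiplying each entry with $j_1$ Brownian letters and $j_0$ drift letters by $c^{j_1/2+j_0-1/2}$. In particular, $p'=w_b\gamma(b,\cdot)$ and $\|\theta'-u\theta(b)\|=O(\Delta/T)$. We apply Proposition 5.2 at horizon $T_a$ with
$$\theta=u\theta(a),\qquad\lambda=\lambda(a,\cdot),\qquad\lambda'=c\lambda(b,\cdot),\qquad\delta=\sqrt\Delta+\Delta/T.$$

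We check that its hypotheses hold with probability arbitrarily close to one. By (5.1), $\mathbb E\|\theta(s')-\theta(s)\|^2\le C|s'-s|$. Hence $\theta(a)$ and $\theta(b)$ are tight in $\mathbb H$, and $\eta=(\theta'-\theta)/\delta$ is bounded in probability. The part $(\theta'-u\theta(b))/\delta$ of $\eta$ is tight, because it multiplies finitely many blocks of $\theta(b)$ by bounded scalars.

For the other part, fix $k\le2$ and let $\pi_M$ remove the first $M$ coordinates in an orthonormal basis of $L^2(m^{\otimes k})$. By (5.1),
$$\Delta^{-1}\mathbb E\|\pi_M(\theta_k(b)-\theta_k(a))\|^2\le C\sup_{s\le t}\mathbb E\|(\pi_M\otimes\mathrm{id})\theta_{k+1}(s)\|^2.$$
The right side tends to zero as $M\to\infty$, because $k+1\le N$ makes $\theta_{k+1}$ continuous in mean square. So $(\eta_1,\eta_2)$ is tight.

The errors $o(T\delta)+O(\sqrt T\delta^2)$ are $o(\sqrt\Delta\,T+\Delta/\sqrt T)$. If $\lambda$ is constant, then $T\kappa=O(\Delta)$. Otherwise, use $|\theta'|_z\le|\theta|_z+\delta|\eta|_z$ and condition on $\mathcal F_a$ to get $\kappa=O(\delta)$. In that case $T\kappa=O(\mathcal R_T+\Delta)$.

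Replacing $\theta'$ by $u\theta(b)$ in $P$ and $G$ costs $O(\Delta)$. The integral in Proposition 5.2 then becomes $\mathcal J$. Its stated order follows from (5.9) and the bounds on $A$, $g$ and $G$.

Let $v^{(k)}$ be the scalar entries on which $P$ depends, and put $C^{(k)}_s(u)=u\,\partial_kP(uv_s)$. Since $N\ge3$ and $P$ is smooth, these are Itô semimartingales with the required bounds. As $v_a$ and $v_b$ tend to $v_t$,
$$T_a[P(uv_b)-P(uv_a)]=T_b\sum_k\big(v^{(k)}_b-v^{(k)}_a\big)C^{(k)}_t(u)+o(\sqrt\Delta\,T).$$
Lemma 5.3 now gives (3.3). ∎

*Proof of Corollary 3.2.* Here $\mathcal R_T=0$ and $\Lambda_b(b)=\Lambda_b(a)$, so only $\mathcal J$ must be estimated. By the Riemann–Lebesgue lemma, $\int e^{iw\gamma}f\,d\nu_a\to0$ as $w\to\infty$, uniformly for $f$ in compact subsets of $L^1(F)$.

The first part of $\mathcal J$ equals
$$T_a\int_{w_a}^{w_b}\!\!\int i\gamma e^{iw\gamma}\big(A_a+\sqrt{T_a}\,g_a\big)\,d\nu_a\,dw.$$
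We have $w_b-w_a=O(\Delta/T^{3/2})$, and $A_a+\sqrt{T_a}\,g_a\to G_t$ in $L^2(F)$. So this part is $o(\Delta/\sqrt T)$.

The directional derivative of $G$ is a continuous $L^1(F)$-valued function of the first two layers of the base point and the direction. By the tightness just proved, $(G_b-G_a)/\sqrt\Delta$ is tight in $L^1(F)$, uniformly in $u$. So the second part is $o(\sqrt\Delta\,T)$. ∎

## 6. Proof of Proposition 4.1

In every model, $\theta_k=0$ for $k\ge3$, so the conditions on the layers hold for all $N$. Whatever $v^{(k)}$ and $C^{(k)}$ are, the term containing them in (3.2) is $O(\sqrt\Delta\,T)$.

*Part 1.* The intensity is constant, so the conditions on it are trivial. We have $\alpha=\gamma=\gamma^\sigma=1$ and $\sigma^\sigma=\sigma^\gamma=\gamma^\gamma=0$. Work on $\{\Pi_1=0\}$, which has probability $e^{-1}$. There $\sigma_s=1$ for $s\le1$. Since $T_sw_s^2=2$, (3.1) gives
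$$\log\Lambda_s(a)=-1+T_s(e^{iw_s}-1)-T_s(e^{iw_s}-1)=-1.$$
For $\Delta=T^{7/4}$, (3.2) would therefore imply $\mathcal L_b-\mathcal L_a=o(T^{5/4})$ on this event.

On the other hand, conditioning on the future jumps gives $\mathcal L_s=f(T_s)$, where
$$f(T)=e^{-T}\sum_{k\ge0}\frac{T^k}{k!}m_ke^{ik\sqrt{2/T}},\qquad m_k=\mathbb E\exp\Big(-\int_0^1\big(1+\#\{j\le k:U_j\le\tau\}\big)^2d\tau\Big),$$
and the $U_j$ are independent and uniform on $[0,1]$. The numbers $m_k\in(0,1)$ do not depend on $T$. Termwise differentiation yields
$$f'(T)=-\frac{im_1}{\sqrt{2T}}\,e^{i\sqrt{2/T}}+O(1).$$
Over $[T,T+\Delta]$ the phase changes by $O(T^{1/4})$. Hence $|\mathcal L_b-\mathcal L_a|\sim m_1T^{5/4}/\sqrt2$, a contradiction.

*A formula for parts 2 and 3.* The intensities below take values in $[1,3]$, are functionals of $\overline W$, and have bounded drift and diffusion coefficients. Then $\widetilde\psi=0$ and $\Lambda_s(s')=\exp(-1+T_sR(w_s)\lambda_{s'})$.

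Put $I_s=\int_s^{t+T}(\lambda_{s'}-\lambda_s)\,ds'$. We have $|I_s|\le CT$, $|\mathbb E_sI_s|\le CT^2$ and $\mathbb E_sI_s^2\le CT^3$. Conditioning on $\overline W$ and using $R(w_s)=-iw_s+O(1)$ gives
$$\mathcal L_s=\Lambda_s(s)\,\mathbb E_s\big[e^{R(w_s)I_s}\big]=\Lambda_s(s)-ie^{-1}w_s\,\mathbb E_sI_s+O(T^2).\tag{6.1}$$

*Part 2.* The coefficients of $\lambda$ are bounded Lipschitz functions of $\overline W$. Setting the increments of $\overline W$ over $[s_1,s_2]$ to zero changes $\lambda$ by at most $\sqrt{s_2-s_1}$ in $L^2$. So both assumptions hold.

Here $\mathbb E_sI_s=-\frac14T_s^2\sin\overline W_s+O(T^3)$. For $\Delta=T^2$, (6.1) gives
$$\begin{aligned}\mathcal L_b-\mathcal L_a-\Lambda_b(a)+\Lambda_a(a)&=\Lambda_b(b)-\Lambda_b(a)+O(T^2)\\&=-ie^{-1}\sqrt{2T}\,(\lambda_b-\lambda_a)+O(T^2).\end{aligned}$$
The ratio $(\lambda_b-\lambda_a)/T$ converges in law to $\cos\overline W_1$ times an independent standard normal variable. So the left side is not $o(T^{3/2})$, which contradicts (3.2) for $N\ge4$.

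*Part 3.* The first intensity is identically $2$. For the second, define the centered i.i.d. variables
$$S_n=\sin\big(2^n(\overline W_{1-4^{-n-1}}-\overline W_{1-4^{-n}})\big),\qquad n\ge1.$$
Let $\lambda_s=2+\int_0^s\alpha^\lambda$, where $\alpha^\lambda=S_n$ on $(1+2^{-n-1},1+2^{-n}]$ and $\alpha^\lambda=0$ elsewhere.

Each $S_n$ enters $\lambda_s$ with weight at most $2^{-n}$. Setting the increments of $\overline W$ over $[s_1,s_2]$ to zero therefore changes $\lambda_s$ by a sum of independent centered terms of total variance at most $s_2-s_1$. So both assumptions hold, and the two models agree on $[0,1]$.

Take $T=2^{-n}$ and $\Delta=T^2$. In the second model, $I_a=I_b$ is a linear combination of the $S_k$ with $k\ge n$. It is $\mathcal F_b$-measurable, centered and independent of $\mathcal F_a$. The law of $I_b/T^2$ is nondegenerate and does not depend on $n$. By (6.1), the two values of $\mathcal L_b-\mathcal L_a$ differ by
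$$-ie^{-1}\sqrt{2/T}\,I_b+O(T^2),$$
which is not $o(T^{3/2})$. ∎

## References

Bandi, F. M., Renò, R. and Svaluto-Ferro, S. (2025). Local signature-based expansions. arXiv:2504.06351.

Carr, P. and Madan, D. (2001). Optimal positioning in derivative securities. *Quant. Finance* 1, 19–37.

Chong, C. H. and Todorov, V. (2025a). Asymptotic expansions for high-frequency option data. *Ann. Appl. Probab.* 35, 1941–1979. Statements and numbering refer to arXiv:2304.12450.

Chong, C. H. and Todorov, V. (2025b). Short-time expansion of characteristic functions in a rough volatility setting with applications. *Bernoulli*. arXiv:2208.00830.

Landau, E. (1913). Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc.* 13, 43–49.

Last, G. (2014). Perturbation analysis of Poisson processes. *Bernoulli* 20, 486–513.

Molchanov, I. and Zuyev, S. (2000). Variational analysis of functionals of Poisson processes. *Math. Oper. Res.* 25, 485–508.

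Todorov, V. (2021). Higher-order small time asymptotic expansion of Itô semimartingale characteristic function with application to estimation of leverage from options. *Stochastic Process. Appl.* 142, 671–705.

Trotter, H. F. (1959). An elementary proof of the central limit theorem. *Arch. Math.* 10, 226–234.
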